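# Temporal difference learning with arbitrary linear features: Optimal finite time bounds without conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite time bounds for temporal difference (TD) learning deteriorate when the features are ill-conditioned. We show that ill-conditioning has no statistical cost. We give a regularised and averaged variant of TD that runs in polynomial time with a universal step-size and needs no assumption on the $d$ features: they may be unbounded, heavy-tailed or linearly dependent. From $n$ independent on-policy transitions with discount factor $\beta$ and bounded rewards, its mean squared value error is at most $(1+\epsilon)/(1-\beta^2)$ times the best linear approximation error, plus $O\big(d/(\epsilon(1-\beta)^3n)\big)$. There is no logarithmic factor and no burn-in. We also prove a high-probability bound, and a matching lower bound on perfectly conditioned features. Ridge regularisation cannot give such a guarantee. At every sample size, there is a four-state problem on which regularised least-squares TD fails for all values of the regularisation parameter at once.

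## 1 Introduction

Temporal difference (TD) learning [1] estimates the value function of a policy from observed transitions. With linear function approximation it converges to a fixed point $\theta^\star$ whose error is comparable to the best in the span of the features [2, 3]. Its speed depends on the geometry of those features.

Patil, Prashanth, Nagaraj and Precup [4] showed that this geometry need not be known in advance: tail-averaged TD attains an $O(1/n)$ rate with a step-size that uses no eigenvalue. They also proposed a ridge-regularised variant for ill-conditioned features. Both of their bounds still grow without limit as the smallest eigenvalue $\mu'$ of the feature covariance tends to zero. Kobeissi and Berthier [5] recently removed $\mu'$ from the bound on the value error. Their bound keeps a term proportional to $\Phi_{\max}^2\|\theta_0-\theta^\star\|_2^2/n$, where $\Phi_{\max}$ bounds the features, and $\|\theta^\star\|_2^2$ can itself be of order $1/\mu'$. This leaves a basic question. Is policy evaluation with badly conditioned features a harder statistical problem, or is the difficulty caused by the algorithms?

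We show that it is caused by the algorithms. For every feature map $\phi$ into $\mathbb R^d$, every $n$ and every chosen $\epsilon\in(0,1]$, our estimator satisfies

$$
\mathbb E\|\hat V-V\|^2\le\frac{1+\epsilon}{1-\beta^2}\inf_{\theta\in\mathbb R^d}\|\phi^\top\theta-V\|^2+\frac{C}{\epsilon}\cdot\frac{R_{\max}^2\,d}{(1-\beta)^3\,n}. \tag{1}
$$

The norm is weighted by the stationary distribution, $R_{\max}$ bounds the rewards, and $C$ is an absolute constant. The results have four parts.

*Design-regularised TD.* We replace the ridge term $\lambda I$ by a term supported on observed states, with total weight $O(d)$, obtained by tail-averaging optimal experimental designs. It enters a preconditioner for a clipped TD update. The resulting algorithm satisfies (1) and a high-probability analogue with $d+\log(1/\delta)$ in place of $d$.

*Optimality.* For $\beta\ge1/2$ and fixed $\epsilon$, no estimator improves the second term of (1) by more than a constant factor, even when the feature covariance is a multiple of the identity.

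*Failure of ridge regularisation.* For every $n\ge2$ and $\beta>0$, there is a problem with two features and no approximation error on which regularised TD and regularised least-squares TD (LSTD) have constant error with constant probability. This holds even if $\lambda$ is chosen in hindsight and the predictions are clipped.

*Markov sampling.* On a single trajectory, the mixing time is added to one factor of $1/(1-\beta)$ in (1), up to a logarithm, instead of multiplying the bound.

The guarantee has a price. The estimate is a nonlinear function of the features, and the computation is polynomial but heavier than the $O(d)$ per step of ordinary TD. Table 1 compares it with earlier bounds.

**Table 1.** How the features enter finite time bounds. The eigenvalues $\mu,\mu'$ are defined in Section 2.

| Reference | Algorithm | Dependence on the features, other than $d$ |
|---|---|---|
| Patil et al. [4] | Tail-averaged TD, regularised TD | $\Phi_{\max}$, and a factor $\mu'^{-2}$ or $\mu^{-2}$ |
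| Samsonov et al. [6] | Tail-averaged TD | $\Phi_{\max}$, and inverse powers of $\mu'$ |
| Li et al. [7] | Averaged TD | $\Phi_{\max}$ and $\mu'$, in the step-size and sample size |
| Lee and Orabona [8] | Averaged TD, Markov data | $\Phi_{\max}$, and $\lVert\theta^\star\rVert_2^2\min\{n^{-1/2},(\mu' n)^{-1}\}$ |
| Kobeissi and Berthier [5] | Averaged TD | $\Phi_{\max}^2\lVert\theta_0-\theta^\star\rVert_2^2/n$ |
| [9, 10, 11] | LSTD | An eigenvalue or a uniform leverage bound |
| **This paper** | Design-regularised TD | **None** |

**Related work.** Early finite time analyses of TD include [12, 13]. Mou, Pananjady and Wainwright [14] proved oracle inequalities for averaged TD under regularity conditions on the features. They also showed that the order of the factor $1/(1-\beta^2)$ cannot be improved from independent transitions when the state space is large. To our knowledge, (1) is the first bound for TD learning that is uniform over all feature maps.

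For $\beta=0$ the problem is linear regression, where uniform bounds are known. Clipped least squares attains $O(d\log n/n)$ [15, Theorem 11.3]. The nonlinear predictor of Forster and Warmuth [16] attains $O(d/n)$, and Mourtada, Vaškevičius and Zhivotovskiy [17] study high-probability bounds. These guarantees do not transfer through fitted value iteration. An estimate that fits the Bellman backup of $W$ as well as $V$ does is only guaranteed to lie within $2\beta\|W-V\|$ of $V$, which gives no contraction for $\beta\ge1/2$.

We use several existing ideas. Bounding leverage by exchangeability follows [16]. The passage from a leave-one-out bound to a high-probability bound for a tail average is due to Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [18]. The theory of optimal designs goes back to Kiefer and Wolfowitz [19], and designs were used in [20] to choose simulator queries. Truncated targets appear in [21], updates through a monotone link in [22], and doubling epochs in [23]. The quadratic form that measures our progress is the one studied in [24, 25].

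Section 2 sets up the model. Section 3 gives the algorithm and its guarantees, and Section 4 the lower bounds. Section 5 outlines the argument and Section 6 contains the proofs. Section 7 treats Markov sampling, and Section 8 concludes.

## 2 TD with linear function approximation

Fix a policy in a Markov decision process with a measurable state space $\mathcal S$ and discount factor $\beta\in[0,1)$. From state $s$, the policy produces a reward $r$ and a next state $s'\sim P(s,\cdot)$. The value function $V$ is the bounded solution of

$$
\mathbb E[r+\beta V(s')\mid s]=V(s). \tag{2}
$$

Let $\rho$ be a stationary distribution of $P$, and write $\|h\|^2=\int h^2\,d\rho$.

### 2.1 Value function approximation

A measurable feature map $\phi:\mathcal S\to\mathbb R^d$ gives the approximations $\phi^\top\theta$. The classical theory assumes that $\|\phi(s)\|_2\le\Phi_{\max}$ and that $B=\mathbb E[\phi(s)\phi(s)^\top]$ has smallest eigenvalue $\mu'>0$. Put

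$$
A=\mathbb E\big[\phi(s)(\phi(s)-\beta\phi(s'))^\top\big],\qquad b=\mathbb E[r\phi(s)],
$$

and let $\mu$ be the smallest eigenvalue of $(A+A^\top)/2$. The TD fixed point $\theta^\star=A^{-1}b$ satisfies [2, 3]

$$
\|\phi^\top\theta^\star-V\|^2\le\frac1{1-\beta^2}\inf_\theta\|\phi^\top\theta-V\|^2. \tag{3}
$$

We make none of these assumptions, so $\theta^\star$ need not exist. Our benchmark is the right-hand side of (3), which is always finite.

### 2.2 Ridge-regularised TD

Given transitions $(s_t,r_t,s_t')$, the regularised TD iteration of [4] is

$$
\theta_t=(1-\gamma\lambda)\theta_{t-1}+\gamma\big(r_t+\beta\phi(s_t')^\top\theta_{t-1}-\phi(s_t)^\top\theta_{t-1}\big)\phi(s_t). \tag{4}
$$

Ordinary TD is the case $\lambda=0$. The batch counterpart is regularised LSTD, which solves

$$
\Big(\lambda I+\sum_{t=1}^n\phi(s_t)\big(\phi(s_t)-\beta\phi(s_t')\big)^\top\Big)\theta=\sum_{t=1}^n r_t\phi(s_t). \tag{5}
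$$

## 3 Design-regularised TD

### 3.1 Basic algorithm

Let $|r|\le R_{\max}$ and $V_{\max}=R_{\max}/(1-\beta)$. We divide the rewards by $V_{\max}$ at the start and multiply the output by $V_{\max}$ at the end. Inside the algorithm we therefore have $|r|\le1-\beta$ and $|V|\le1$. Write $\operatorname{clip}(u)=\max\{-1,\min\{1,u\}\}$, and let $S^+$ denote the pseudo-inverse of a matrix $S$.

For vectors $\psi_1,\dots,\psi_j$ with span $U$, and weights $w\in[0,\infty)^j$, define

$$
\Psi(w)=\log{\det}_U\Big(\sum_{i=1}^j w_i\psi_i\psi_i^\top\Big)-\sum_{i=1}^j w_i. \tag{6}
$$

Here $\det_U$ is the determinant of the restriction to $U$, taken to be $1$ if $U=\{0\}$. A **design** for these vectors is any $w$ with $\Psi(w)\ge\max\Psi-1/4$. This is an approximate D-optimal design, scaled to have total weight about $\dim U$. We fix a measurable rule for choosing one.

---

**Algorithm 1: Design-regularised TD**

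**Input:** $n$ transitions, discount factor $\beta$, step-size $\gamma$.

Set $W_0=0$ and $p=d+1$. Let $K$ be the largest integer with $3(2^K-1)\le n$.

**For** $k=1,\dots,K$:

1. Set $m=m_k=2^{k-1}$, $W=W_{k-1}$ and $\psi(s)=(\phi(s),W(s))\in\mathbb R^p$. Take $3m$ unused transitions and label them $Z_i=(s_i,r_i,s_i')$, $i=1,\dots,3m$. Write $\psi_i=\psi(s_i)$ and $\psi_i'=\psi(s_i')$.

2. For $j=m,\dots,2m-1$, compute a design $w^{(j)}$ for $\psi_1,\dots,\psi_j$, and put $w_i^{(j)}=0$ for $i>j$. Set
$$
\lambda_i=\frac8m\sum_{j=m}^{2m-1}w_i^{(j)},\qquad
Q_i=(1-\beta)^2\psi_i\psi_i^\top+(\psi_i'-\beta\psi_i)(\psi_i'-\beta\psi_i)^\top,
$$
$$
\Sigma=\sum_{i=1}^{2m}\big(Q_i+\lambda_i\psi_i\psi_i^\top\big). \tag{7}
$$

3. Define the covered states $\mathcal C=\{s:\psi(s)\psi(s)^\top\preceq\Sigma\}$, and let $\tilde\psi=\psi\mathbf 1_{\mathcal C}$.

4. Start from $\vartheta_{2m+1}=0$. For $t=2m+1,\dots,3m$, define the functions
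$$
f_t=W+\tilde\psi^\top\vartheta_t,\qquad F_t=\operatorname{clip}(f_t),\qquad \varepsilon_t=f_t-F_t,
$$
and update $\vartheta_{t+1}=\vartheta_t+\gamma\Sigma^+g_t$, where
$$
g_t=\big(r_t+\beta F_t(s_t')\big)\tilde\psi(s_t)-F_t(s_t')\tilde\psi(s_t')-\frac{\varepsilon_t(s_t)}{6\gamma}\tilde\psi(s_t). \tag{8}
$$

5. Set $W_k=\frac1m\sum_{t=2m+1}^{3m}F_t$.

**Output:** $\hat V=W_K$.

---

The usual TD direction would have $-F_t(s_t)\tilde\psi(s_t)$ as its second term. In (8) this term is evaluated at the next state, which by stationarity leaves its mean unchanged. The last term of (8) pulls $f_t$ back towards $[-1,1]$.

### 3.2 Finite time bounds

We need two assumptions. Neither concerns the features.

**Assumption 1.** The $n$ transitions are independent, and each starts from a state drawn from $\rho$.

**Assumption 2.** The rewards satisfy $|r|\le R_{\max}$.

**Theorem 1 (Bound in expectation).** *Under Assumptions 1 and 2, for every feature map, every $n\ge1$ and every $\gamma\ge64$, Algorithm 1 satisfies*

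$$
\mathbb E\|\hat V-V\|^2\le\frac1{1-\beta^2}\left[\Big(1+\frac{113}\gamma\Big)\inf_{\theta\in\mathbb R^d}\|\phi^\top\theta-V\|^2+\frac{1000\,\gamma\,(d+1)V_{\max}^2}{n}\right].
$$

*Proof.* See Section 6.4. ∎

**Remark 1.** Taking $\gamma=113/\epsilon$ gives (1). The step-size depends on nothing in the problem, not even on $\beta$ or a feature bound. It can be large because $\Sigma$ is a sum over $2m$ transitions, so the effective step is of order $\gamma/m$. The numerical constants have not been optimised.

**Remark 2.** An invertible linear change of the features shifts (6) by a constant. The same weights therefore remain designs, and with them the output is unchanged.

**Remark 3.** Algorithm 1 takes $\tilde O(n^2d^3)$ arithmetic operations, whatever the values of the features. Given $j$ vectors spanning $\mathbb R^l$, Khachiyan's algorithm [26] finds weights of total mass $l$ for which $J=\sum_i w_i\psi_i\psi_i^\top$ satisfies $\max_i\psi_i^\top J^{-1}\psi_i\le1+\eta$. It uses $O(jl^2(\eta^{-1}+\log l+\log\log j))$ operations. A maximiser of (6) also has mass $l$, so its matrix $J^*$ satisfies
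$$
\log\det J^*-\log\det J\le\operatorname{tr}(J^{-1}J^*)-l\le\eta l .
$$
Thus $\eta=1/(4l)$ gives a design. Fewer than $n$ designs are needed, and evaluating any $W_k$ at one state takes $O(nd+d^2\log n)$ operations.

For the next result, let $\|h\|_n^2=\frac1{2n}\sum_{t=1}^n\big(h(s_t)^2+h(s_t')^2\big)$, where the sum runs over the whole sample.

**Theorem 2 (High-probability bound).** *There is an absolute constant $C$ with the following property. In the setting of Theorem 1, fix $\theta\in\mathbb R^d$ and $\delta\in(0,1)$, and let $y=\phi^\top\theta-V$. With probability at least $1-\delta$,*

$$
\|\hat V-V\|^2\le\frac1{1-\beta^2}\left[\|y\|^2+\frac C\gamma\big(\|y\|^2+\|y\|_n^2\big)+C\gamma V_{\max}^2\,\frac{d+\log(1/\delta)}n\right].
$$

*Proof.* See Section 6.5. ∎

**Remark 4.** The algorithm does not use $\delta$, and it needs no projection onto a ball containing $\theta^\star$. If $V$ lies in the span of the features and $\gamma=64$, the bound is
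$$
O\!\left(\frac{R_{\max}^2\,(d+\log(1/\delta))}{(1-\beta)^3\,n}\right).
$$
If $y$ is bounded, Lemma 2(a) below gives $\|y\|_n^2\le2\|y\|^2+\|y\|_\infty^2\log(1/\delta)/n$ with probability at least $1-\delta$.

## 4 Lower bounds

The statistical terms in Theorems 1 and 2 are needed even for perfectly conditioned features.

**Theorem 3 (Minimax lower bound).** *There is an absolute constant $c>0$ such that the following holds for all $d,n\ge1$ and $\beta\in[1/2,1)$. Consider finite irreducible problems that satisfy Assumptions 1 and 2, with $\|\phi(s)\|_2=1$, $B=I/d$, and $V$ in the span of the features. For every estimator, some such problem has*

$$
\mathbb E\|\hat V-V\|^2\ge cV_{\max}^2\min\Big\{1,\frac d{(1-\beta)n}\Big\}.
$$

*For every estimator and every $\delta\in(0,1/4)$, some such problem has, with probability at least $\delta$,*

$$
\|\hat V-V\|^2\ge cV_{\max}^2\min\Big\{1,\frac{\log(1/(4\delta))}{(1-\beta)n}\Big\}.
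$$

*Proof.* See Section 6.6. ∎

Ridge regularisation is not even consistent uniformly over feature maps.

**Theorem 4 (Failure of ridge regularisation).** *For every $\beta\in(0,1)$ and $n\ge2$, there is a problem with four states, $R_{\max}=1$ and two linearly independent features whose span contains $V$, with the following property. Under Assumption 1, with probability at least $1/75$, the inequality $\|\phi^\top\theta-V\|^2\ge1/5$ holds simultaneously for*

- *the solution $\theta$ of (5), for every $\lambda\ge0$;*
- *every convex combination $\theta$ of the iterates (4) started from $\theta_0=0$, for all $\lambda\ge0$ and $\gamma>0$ with $\gamma\Phi_{\max}^2\le1$ and $\gamma\lambda\le1$.*

*The same holds if $\phi^\top\theta$ is clipped to $[-V_{\max},V_{\max}]$.*

*Proof.* See Section 6.7. ∎

**Remark 5.** The second item covers all the step-sizes analysed in [4]. The first is caused by bootstrapping, since clipped least squares is uniformly consistent when $\beta=0$ [15]. On the same problems, Theorem 1 gives an error of order $1/n$ for fixed $\beta$.

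## 5 Proof ideas

We measure progress by the quadratic form $\mathcal E$ defined in (9). For a linear function $\phi^\top\theta$ it equals $\theta^\top(A+A^\top)\theta$. Each epoch reduces $\mathcal E(W-V)$ by a constant factor, up to the approximation error and a term of order $d/m$. The epochs double in length, so these terms form a geometric series and no logarithm appears.

The previous estimate $W$ is included as a feature. The correction $\phi^\top\theta-W$ that an epoch should make is then linear in $\psi$. To learn it, the matrix $\Sigma$ must have three properties:

1. The correction is short in the norm defined by $\Sigma$.
2. The update has second moment $O(d/m)$ in the dual norm.
3. The uncovered states have probability $O(d/m)$.

The matrix $\sum_iQ_i$ gives the first property. Only one direction matters here, so no matrix concentration is needed. The same matrix gives the second property on covered states, because the main part of (8) is a bounded combination of $(1-\beta)\tilde\psi(s)$ and $\tilde\psi(s')-\beta\tilde\psi(s)$.

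It does not give the third property, since it mainly sees increments of $\psi$. Adding the full empirical covariance would cover enough states, but could lengthen the correction by a factor of order $1/(1-\beta)$ in squared norm. The design term resolves this conflict. Removing one of $j$ sample points changes the optimal value of (6) appreciably for only $O(d)$ of the points, so a design covers a new state with probability $1-O(d/j)$. Its total weight is $O(d)$ and $W-V$ is bounded, so it adds only $O(d)$ to the squared length of the correction, apart from approximation error.

## 6 Convergence analysis

### 6.1 Preliminaries

In Sections 6.1–6.5 we take $V_{\max}=1$. The symbol $\mathsf E$ denotes expectation over one fresh transition $Z=(s,r,s')$, with all data-dependent objects held fixed. For a function $h$, we abbreviate $h(s)$ and $h(s')$ to $h$ and $h'$. Define

$$
\mathcal E(h)=2\,\mathsf E[h(h-\beta h')]=(1-\beta^2)\|h\|^2+\mathsf E(h-\beta h')^2. \tag{9}
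$$

The two expressions agree because $s$ and $s'$ both have law $\rho$. Define also

$$
q(h)=(1-\beta)^2h^2+(h'-\beta h)^2,\qquad \Lambda_F(h)=(r+\beta F')h-F'h'.
$$

Both $\mathcal E$ and $q$ are nonnegative quadratic forms in $h$. We write $q_i(h)$ for $q(h)$ evaluated at $Z_i$.

**Lemma 1.** *Let $h\in L^2(\rho)$, $|F|\le1$ and $z=F-V$. Then*

1. *$q(h)\le2(h^2+h'^2)$ and $\mathsf Eq(h)\le\mathcal E(h)\le4\|h\|^2$;*
2. *$\Lambda_F(h)^2\le2q(h)$;*
3. *$\mathsf E\Lambda_F(h)=-\mathsf E[h(z-\beta z')]$.*

*Proof.* For the first inequality, use $(h'-\beta h)^2\le2h'^2+2\beta^2h^2$ and $(1-\beta)^2+2\beta^2\le2$. Stationarity gives $\mathsf E(h'-\beta h)^2=\mathsf E(h-\beta h')^2$, and $(1-\beta)^2\le1-\beta^2$, so $\mathsf Eq(h)\le\mathcal E(h)$. Cauchy–Schwarz gives $\mathcal E(h)\le4\|h\|^2$.

For part 2, write $\Lambda_F(h)=rh-F'(h'-\beta h)$ and use $|r|\le1-\beta$. For part 3, stationarity gives $\mathsf E\Lambda_F(h)=\mathsf E[h(r+\beta F'-F)]$, and we apply (2). ∎

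**Lemma 2.** *Consider finite adapted sequences, and let $\mathbb E_t$ denote conditional expectation given the past before step $t$. For $L,\eta>0$, each of the following holds with probability at least $1-e^{-L}$.*

*(a) If $0\le X_t\le M$, then $\sum_tX_t\le2\sum_t\mathbb E_tX_t+ML$.*

*(b) If $\xi_t$ is square integrable, then $\sum_t(\mathbb E_t\xi_t-\xi_t)\le\frac\eta2\sum_t(\xi_t^2+\mathbb E_t\xi_t^2)+L/\eta$.*

*(c) If $U_t,U_t'\ge0$ have the same conditional law, then $\sum_t(U_t-U_t'-2\eta U_t^2)\le L/\eta$.*

*Proof.* Each claim is Markov's inequality for an exponential supermartingale. Parts (a) and (b) are standard. For (a), use $e^u\le1+2u$ on $[0,1]$ with $u=X_t/M$. For (b), use $e^{u-u^2/2}\le1+u+u^2/2$ on $\mathbb R$ with $u=-\eta\xi_t$.

For (c), put $u=2\eta U_t$. The AM–GM inequality and the equality of laws give

$$
\mathbb E_t\,e^{\eta(U_t-U_t'-2\eta U_t^2)}\le\tfrac12\,\mathbb E_t\big[e^{u-u^2}+e^{-u}\big]\le1 .
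$$

The last step uses $\log(2-e^{-u})\ge u-u^2$ for $u\ge0$. This holds because the left side has value $0$ and slope $1$ at zero, and second derivative at least $-2$. ∎

We use two facts about positive semidefinite matrices. First, for $c>0$, we have $vv^\top\preceq cS$ if and only if $v\in\operatorname{range}S$ and $v^\top S^+v\le c$. Second, if $S\preceq T$ and $v\in\operatorname{range}S$, then $v^\top T^+v\le v^\top S^+v$. The second follows from the first.

### 6.2 Bounding the uncovered mass and the noise

Call a member of a finite list of vectors **extreme** if deleting it either shrinks the span, or preserves the span and lowers $\max\Psi$ by more than $1/4$. This notion does not depend on the order of the list.

**Lemma 3.** *Let $\psi_1,\dots,\psi_j\in\mathbb R^p$, let $w$ be a design for them, and put $J=\sum_iw_i\psi_i\psi_i^\top$.*

1. *Each $w_i\le2$, and $\sum_iw_i\le2p$.*
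2. *At most $2p$ members of the list are extreme.*
3. *If $v$ is not extreme in the list $\psi_1,\dots,\psi_j,v$, then $vv^\top\preceq4J$.*

*Proof.* Halving one weight lowers the log-determinant by at most $\log2$, since the determinant is affine in that weight with nonnegative coefficients. If $w_i>2$, halving it would therefore raise $\Psi$ by more than $1-\log2>1/4$, which is impossible for a design. If $\sum_iw_i>2p$, halving all weights would raise $\Psi$ by more than $p(1-\log2)$. This proves part 1.

The function $\Psi$ is upper semicontinuous and tends to $-\infty$ as $\sum_iw_i\to\infty$. Hence it has a maximiser $w^*$, with matrix $J^*$. Optimality under rescaling gives $\sum_iw_i^*=\dim U\le p$. Optimality under increasing one weight gives $\ell_i:=\psi_i^\top(J^*)^+\psi_i\le1$.

Suppose that $w_i^*\le1/2$. Setting this weight to zero multiplies the determinant by $1-w_i^*\ell_i\ge1/2$, so the other vectors still span $U$. It lowers $\Psi$ by at most

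$$
-\log(1-w_i^*)-w_i^*\le\log2-\tfrac12<\tfrac14 .
$$

Every extreme member therefore has $w_i^*>1/2$, which proves part 2.

In part 3, $v\in U$, and the maximum of $\Psi$ for the longer list is at most $\Psi(w)+1/2$. If $v^\top J^+v>4$, giving $v$ the weight $3/4$ would raise $\Psi(w)$ by more than $\log4-3/4>1/2$. This is a contradiction. ∎

Now fix an epoch and condition on all earlier epochs, so that $W$ and $\psi$ are fixed. For a fresh transition, let $Q$ be defined like $Q_i$, and let $\tilde Q$ be the same matrix formed with $\tilde\psi$. The noise of the update is measured by

$$
\nu=\operatorname{tr}(\Sigma^+\tilde Q).
$$

**Lemma 4.** *There is a nonnegative function $\bar X$ of $Z_1,\dots,Z_{2m}$ such that*

$$
\rho(\mathcal C^c)\le2\bar X,\qquad 0\le\nu\le4,\qquad \mathsf E\nu\le9\bar X.
$$

*Moreover, $\mathbb E\bar X\le2.1\,p/m$, and $\mathbb P(m\bar X>8p+4L)\le e^{-L}$ for every $L>0$.*

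*Proof.* Put $G_j=\sum_{i\le j}Q_i$. For $i\le j\le2m$, define

$$
X_{i,j}=\min\Big\{1,\ \mathbf 1[\psi_i\text{ is extreme in }\psi_1,\dots,\psi_j]+\operatorname{tr}(G_j^+Q_i)\Big\}.
$$

By Lemma 3 and $\operatorname{tr}(G_j^+G_j)\le p$, we have $\sum_{i\le j}X_{i,j}\le3p$. Write $X_j=X_{j,j}$, and let $X_j(Z)$ be its value when $Z_j$ is replaced by a fresh transition $Z$. Set

$$
\bar X=\frac1m\sum_{j=m+1}^{2m}\mathsf EX_j(Z)=\frac1m\sum_{j=m+1}^{2m}\mathbb E[X_j\mid Z_1,\dots,Z_{j-1}].
$$

**Step 1: coverage.** Let $J_j$ be the matrix of the design $w^{(j)}$. If $X_j(Z)<1$, Lemma 3 gives $\psi(s)\psi(s)^\top\preceq4J_{j-1}$. If this happens for at least $m/2$ of the indices $j\in\{m+1,\dots,2m\}$, then

$$
\psi(s)\psi(s)^\top\preceq\frac8m\sum_{j=m}^{2m-1}J_j\preceq\Sigma .
$$

Hence $\mathbf 1[s\notin\mathcal C]\le\frac2m\sum_jX_j(Z)$, and so $\rho(\mathcal C^c)\le2\bar X$.

**Step 2: noise.** Since $\tilde\psi^\top\Sigma^+\tilde\psi\le1$ everywhere, $\nu\le(1-\beta)^2+(1+\beta)^2\le4$. If $s$ or $s'$ is uncovered, then $\nu\le1$. By stationarity, this event has probability at most $4\bar X$.

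If both states are covered, then $\tilde Q=Q\preceq4\Sigma$, and so $G_{j-1}+Q\preceq5\Sigma$. It follows that $\nu\le5\operatorname{tr}((G_{j-1}+Q)^+Q)$. Together with $\nu\le4$, this gives $\nu\le5X_j(Z)$ for every $j$. Therefore $\mathsf E\nu\le4\bar X+5\bar X$.

**Step 3: size of $\bar X$.** We use the argument of [18]. Let $\mathcal G_j$ be generated by the unordered collection $\{Z_1,\dots,Z_j\}$ and by $Z_{j+1},\dots,Z_{2m}$. Exchangeability gives $\mathbb E[X_j\mid\mathcal G_j]\le3p/j$. Since $\sum_{j=m+1}^{2m}1/j\le\log2$, we get $m\,\mathbb E\bar X\le3p\log2\le2.1p$.

The variables $X_{j+1},\dots,X_{2m}$ are $\mathcal G_j$-measurable, and $e^u\le1+(e-1)u$ on $[0,1]$. Conditioning successively on $\mathcal G_{m+1},\dots,\mathcal G_{2m}$ gives

$$
\mathbb E\exp\Big(\sum_{j=m+1}^{2m}X_j\Big)\le\exp\big(3(e-1)p\log2\big)\le e^{4p}.
$$

Conditioning in the forward direction and using $e^{-u}\le1-u/2$ on $[0,1]$ gives

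$$
\mathbb E\exp\Big(\frac{m\bar X}2-\sum_{j=m+1}^{2m}X_j\Big)\le1 .
$$

By Cauchy–Schwarz, $\mathbb Ee^{m\bar X/4}\le e^{2p}$. Markov's inequality completes the proof. ∎

### 6.3 Error decomposition for one epoch

Fix $\theta$ and put $y=\phi^\top\theta-V$ and $a=\|y\|^2$. We may assume that $a<\infty$. Sums over $i$ run from $1$ to $2m$, and sums over $t$ from $2m+1$ to $3m$. Define

$$
z_W=W-V,\qquad z_t=F_t-V,\qquad \bar z=\frac1m\sum_tz_t=W_k-V.
$$

All three are bounded by $2$ in absolute value. We compare with the function that equals $\phi^\top\theta$ on $\mathcal C$ and $W$ elsewhere. Its error $\tilde y=y\mathbf 1_{\mathcal C}+z_W\mathbf 1_{\mathcal C^c}$ satisfies

$$
\tilde y^2\le y^2+4\cdot\mathbf 1_{\mathcal C^c},\qquad \|\tilde y\|^2\le a+8\bar X. \tag{10}
$$

Let

$$
\mathcal L(z)=\mathcal E(z)-2\,\mathsf E[\tilde y(z-\beta z')].
$$

For $c\in[0,1)$, the functional $\mathcal L-c\,\mathcal E$ is convex. Completing the square in $z-\beta z'$ gives

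$$
\mathcal L(z)-c\,\mathcal E(z)\ge(1-c)(1-\beta^2)\|z\|^2-\frac{\|\tilde y\|^2}{1-c}. \tag{11}
$$

Let $\xi_t$ and $\nu_t$ be the values of $\Lambda_{F_t}(\tilde y-z_t)$ and $\nu$ at $Z_t$. Define also

$$
\omega_t=2|\varepsilon_t(s_t)|-2|\varepsilon_t(s_t')|-\frac{\varepsilon_t(s_t)^2}{12\gamma}.
$$

Because $\tilde\psi^\top\Sigma^+\tilde\psi\le1$, induction on $t$ bounds $\vartheta_t^\top\Sigma\vartheta_t$ and $|\varepsilon_t|$ by deterministic constants. Thus $\omega_t$ is integrable. Lemma 1 and stationarity give

$$
2\,\mathbb E_t\xi_t=\mathcal L(z_t),\qquad \mathbb E_t\omega_t\le0. \tag{12}
$$

**Lemma 5.** *On every sample path,*

$$
2\sum_t\xi_t\le\frac{\Delta}{\gamma}+\frac1{6\gamma}\sum_ty(s_t)^2+3\gamma\sum_t\nu_t+\sum_t\omega_t,
$$

*where $\Delta=128p+\sum_i\big[36\,y(s_i)^2+4\,y(s_i')^2+2q_i(z_W)\big]$.*

*Proof.* Let $\vartheta^\circ=(\theta,-1)$, so that $\psi^\top\vartheta^\circ=y-z_W$. Each $g_t$ lies in the range of $\Sigma$. Expanding $(\vartheta^\circ-\vartheta_{t+1})^\top\Sigma(\vartheta^\circ-\vartheta_{t+1})$ and summing over $t$ gives

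$$
2\sum_tg_t^\top(\vartheta^\circ-\vartheta_t)\le\frac1\gamma\,\vartheta^{\circ\top}\Sigma\vartheta^\circ+\gamma\sum_tg_t^\top\Sigma^+g_t. \tag{13}
$$

We bound the three terms separately.

*Initial error.* Lemma 3 gives $\lambda_i\le16$ and $\sum_i\lambda_i\le16p$. Also, $q(y-z_W)\le4(y^2+y'^2)+2q(z_W)$ and $(y-z_W)^2\le2y^2+8$. Hence

$$
\vartheta^{\circ\top}\Sigma\vartheta^\circ=\sum_i\big[q_i(y-z_W)+\lambda_i(y-z_W)(s_i)^2\big]\le\Delta .
$$

*Noise.* Dropping the index $t$, we have

$$
g=r\tilde\psi-F'(\tilde\psi'-\beta\tilde\psi)-\frac{\varepsilon}{6\gamma}\tilde\psi .
$$

The squared norm of a sum of three vectors is at most three times the sum of their squared norms. Therefore

$$
\gamma\,g^\top\Sigma^+g\le3\gamma\nu+\frac{\varepsilon^2}{12\gamma}.
$$

*Progress.* The function $\tilde\psi^\top(\vartheta^\circ-\vartheta)$ equals $\tilde y-z-\varepsilon$. Thus

$$
g^\top(\vartheta^\circ-\vartheta)=\xi-\Lambda_F(\varepsilon)+\frac{\varepsilon(\varepsilon+z-\tilde y)}{6\gamma}.
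$$

Wherever $\varepsilon\ne0$, the state is covered and $F=\operatorname{sign}\varepsilon$. Hence $F\varepsilon=|\varepsilon|$, $\varepsilon z\ge0$ and $\varepsilon\tilde y=\varepsilon y$ at every state. Since $|r+\beta F'|\le1$, it follows that

$$
\Lambda_F(\varepsilon)\le|\varepsilon|-|\varepsilon'|,\qquad \varepsilon(\varepsilon+z-\tilde y)\ge\tfrac12(\varepsilon^2-y^2).
$$

Consequently,

$$
2g^\top(\vartheta^\circ-\vartheta)\ge2\xi-2|\varepsilon|+2|\varepsilon'|+\frac{\varepsilon^2-y^2}{6\gamma}.
$$

Substituting the three bounds in (13) proves the lemma. ∎

### 6.4 Expectation bound (Proof of Theorem 1)

If $K=0$, then $n\le2$ and $\|\hat V-V\|^2\le1$, so the claim holds. Assume that $K\ge1$. Maximality of $K$ gives $m_K>n/12$.

Let $D_k=\mathbb E\,\mathcal E(W_k-V)$. In epoch $k$, Lemma 1 gives $\mathbb E\Delta\le128p+80ma+4mD_{k-1}$. Take expectations in Lemma 5 and divide by $m$. Using (12), Lemma 4, convexity of $\mathcal L$ and $\gamma\ge64$, we obtain

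$$
\mathbb E\mathcal L(\bar z)\le\frac{81a+4D_{k-1}+128p/m_k}{\gamma}+27\gamma\,\mathbb E\bar X
\le\frac{81a+4D_{k-1}}\gamma+\frac{57\gamma p}{m_k}. \tag{14}
$$

By (10), $\mathbb E\|\tilde y\|^2\le a+17p/m_k$. Inequality (11) with $c=1/2$ gives $\mathcal E(\bar z)\le2\mathcal L(\bar z)+4\|\tilde y\|^2$. Therefore

$$
D_k\le\frac18D_{k-1}+7a+\frac{116\gamma p}{m_k}.
$$

Put $m_0=1/2$. Since $D_0\le4$ and $m_k=2m_{k-1}$, induction gives

$$
D_k\le8a+\frac{160\gamma p}{m_k}\qquad(0\le k\le K). \tag{15}
$$

In the last epoch, apply (11) with $c=0$, followed by (14) and (15):

$$
(1-\beta^2)\,\mathbb E\|W_K-V\|^2\le\Big(1+\frac{113}\gamma\Big)a+\frac{(1297+57\gamma)p}{m_K}\le\Big(1+\frac{113}\gamma\Big)a+\frac{78\gamma p}{m_K}.
$$

The last term is at most $936\gamma p/n$. Taking the infimum over $\theta$ completes the proof. ∎

### 6.5 High-probability bound (Proof of Theorem 2)

Here $C$ denotes an absolute constant that may change from line to line. As before, we may assume that $K\ge1$.

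**Step 1: one epoch.** Let $Y_k$ be the sum of $y(s)^2+y(s')^2$ over the $3m$ transitions of epoch $k$. By Lemma 1 and (10),

$$
\xi_t^2\le4q_t(\tilde y)+4q_t(z_t)\le8\big(y(s_t)^2+y(s_t')^2\big)+\zeta_t,
$$

where

$$
\zeta_t=32\cdot\mathbf 1[s_t\notin\mathcal C]+32\cdot\mathbf 1[s_t'\notin\mathcal C]+4q_t(z_t).
$$

We have $0\le\zeta_t\le128$ and $\mathbb E_t\zeta_t\le128\bar X+4\mathcal E(z_t)$.

Fix $L>0$. With probability at least $1-6e^{-L}$, the following six inequalities hold together:

$$
\begin{aligned}
m\bar X&\le8p+4L &&\text{(Lemma 4)},\\
\textstyle\sum_iq_i(z_W)&\le4m\,\mathcal E(z_W)+16L &&\text{(Lemma 2(a))},\\
\textstyle\sum_t\nu_t&\le18m\bar X+4L &&\text{(Lemma 2(a))},\\
\textstyle\sum_t\zeta_t&\le\textstyle2\sum_t\mathbb E_t\zeta_t+128L &&\text{(Lemma 2(a))},\\
\textstyle\sum_t\omega_t&\le96\gamma L &&\text{(Lemma 2(c), }\eta=\tfrac1{48\gamma}),\\
\textstyle\sum_t\mathcal L(z_t)&\le\textstyle2\sum_t\xi_t+\frac1{12\gamma}\sum_t(\xi_t^2+\mathbb E_t\xi_t^2)+24\gamma L &&\text{(Lemma 2(b), }\eta=\tfrac1{12\gamma}).
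\end{aligned}
$$

The fourth inequality implies

$$
\sum_t(\xi_t^2+\mathbb E_t\xi_t^2)\le8Y_k+16ma+384m\bar X+12\sum_t\mathcal E(z_t)+128L .
$$

Insert this bound and Lemma 5 into the sixth inequality, and apply the remaining ones. Then move $\gamma^{-1}\sum_t\mathcal E(z_t)$ to the left and use convexity. The result is

$$
\mathcal L(\bar z)-\frac1\gamma\mathcal E(\bar z)\le\frac8\gamma\mathcal E(z_W)+\frac C\gamma\Big(a+\frac{Y_k}m\Big)+\frac{C\gamma(p+L)}m. \tag{16}
$$

On the same event, (10) gives $\|\tilde y\|^2\le a+C(p+L)/m$.

**Step 2: all epochs.** In epoch $k$, use $L_k=\log(12/\delta)+K-k$. Then $\sum_k6e^{-L_k}\le\delta$. We work on the event where Step 1 succeeds in every epoch.

Write $\mathcal E_k=\mathcal E(W_k-V)$. By (11) with $c=1/2+1/\gamma\le2/3$, the left side of (16) is at least $\frac12\mathcal E_k-3\|\tilde y\|^2$. Since $16/\gamma\le1/4$ and $m_k=2m_{k-1}$,

$$
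m_k\mathcal E_k\le\frac12m_{k-1}\mathcal E_{k-1}+C\Big(m_ka+\frac{Y_k}\gamma+\gamma(p+L_k)\Big).
$$

We have $m_0\mathcal E_0\le2$, $\sum_km_k\le n$, $\sum_kY_k\le2n\|y\|_n^2$ and $\sum_k2^{k-K}L_k\le CL_K$. Unrolling the recursion and using $m_{K-1}>n/24$ gives

$$
\mathcal E_{K-1}\le C\Big(a+\frac{\|y\|_n^2}\gamma+\frac{\gamma(p+L_K)}n\Big).
$$

**Step 3: the last epoch.** Substitute this bound in (16) for $k=K$, and apply (11) with $c=1/\gamma$. Since $(1-1/\gamma)^{-2}\le1+3/\gamma$,

$$
(1-\beta^2)\|W_K-V\|^2\le a+\frac C\gamma\big(a+\|y\|_n^2\big)+\frac{C\gamma(p+L_K)}n .
$$

Finally, $p+L_K\le C(d+\log(1/\delta))$. ∎

### 6.6 Minimax lower bound (Proof of Theorem 3)

We use Assouad's method and standard inequalities between divergences [27, Chapter 2].

Let $\alpha=1-\beta\le1/2$, $\tau\in(0,1]$ and $u\in\{0,1\}^d$. The states are the pairs $(j,\sigma)$ with $j\in\{1,\dots,d\}$ and $\sigma=\pm1$. State $(j,\sigma)$ has reward $\sigma R_{\max}$ and feature $\sigma e_j$, where $e_j$ is the $j$th unit vector. From this state the chain

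- jumps to a uniformly random state with probability $\alpha/2$;
- moves to $(j,-\sigma)$ with probability $\alpha(1+\tau u_j)/2$;
- stays in place otherwise.

The kernel is symmetric and irreducible, so $\rho$ is uniform and $B=I/d$ for every $u$. Equation (2) gives $V(j,\sigma)=\sigma v_{u_j}$, where

$$
v_l=\frac{V_{\max}}{1+\beta(3/2+\tau l)},\qquad
v_0-v_1\ge\frac{\beta\tau V_{\max}}{(1+3\beta/2)(1+5\beta/2)}\ge\frac{\tau V_{\max}}9 .
$$

Changing $u_j$ alters two entries in each of the rows $(j,\pm1)$, by $\alpha\tau/2$ each. These entries are at least $\alpha/2$ and $1/4$ respectively. The Kullback–Leibler divergence is at most the chi-squared divergence, so the divergence between the two sample laws is at most

$$
\frac nd\cdot\frac{\alpha^2\tau^2}4\Big(\frac2\alpha+4\Big)\le\frac{n\alpha\tau^2}d .
$$

Take $\tau^2=\min\{1,d/(2n\alpha)\}$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

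With $\hat v_j=(\hat V(j,1)-\hat V(j,-1))/2$, we have $\|\hat V-V\|^2\ge\frac1d\sum_j(\hat v_j-v_{u_j})^2$. Under a uniform prior on $u$, every test of $u_j$ errs with probability at least $1/4$. The average risk is therefore at least $(v_0-v_1)^2/16$, which proves the first claim.

For the second claim, compare $u=(0,\dots,0)$ with $u=(1,\dots,1)$, and take $\tau^2=\min\{1,\log(1/(4\delta))/(n\alpha)\}$. The divergence is at most $n\alpha\tau^2\le\log(1/(4\delta))$. By the Bretagnolle–Huber inequality, every test errs with probability at least $\delta$ under one of the two laws. The two value functions are at distance $v_0-v_1$. Under one of the laws, the squared error is therefore at least $(v_0-v_1)^2/4$ with probability at least $\delta$. ∎

### 6.7 Failure of ridge regularisation (Proof of Theorem 4)

The states are $+,-,0,*$. Let $\rho(*)=1/(2n)$, give the other three states equal probability, and set $P(s,\cdot)=\rho$ for all $s$. The rewards at the four states are $1,-1,0,0$. They have mean zero, so $V$ equals the reward function. The features are

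$$
\phi(\pm)=(\pm1,0),\qquad\phi(0)=(0,1),\qquad\phi(*)=(0,\Phi_{\max}),\qquad\Phi_{\max}=n+\frac{4n^2}{\beta^2}.
$$

Thus $V$ is the first feature $\phi_1$.

Consider the event that $*$ occurs exactly once among the $2n$ observed states, as the successor of a state $\sigma\in\{+,-\}$. We identify $\sigma$ with $\pm1$. This event has probability

$$
n\cdot\frac1{2n}\Big(1-\frac1{2n}\Big)^{2n-1}\cdot\frac23\ge\frac1{3e}.
$$

Let $S=\sum_{t:s_t=0}\phi_1(s_t')$. Given the event and $\sigma$, the variable $S$ is a sum of $n-1$ independent symmetric terms, each with largest atom $7/9$. Hence $\sigma S\le-1$ with conditional probability at least $1/9$. We work on the intersection of the two events, which has probability at least $1/(27e)>1/75$.

Write (5) as $(\lambda I+\hat A)\theta=(N,0)^\top$, where $0\le N\le n$. The entries of $\hat A$ satisfy

$$
\hat A_{11}\ge0,\qquad0<\hat A_{22}\le n,\qquad\hat A_{21}=-\beta S,\qquad\hat A_{12}=-\beta(\sigma\Phi_{\max}+S'),
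$$

for some $S'$ with $|S'|\le n$. Therefore $-\hat A_{12}\hat A_{21}\ge\beta^2(\Phi_{\max}-n)=4n^2$. The system is invertible for every $\lambda\ge0$, and the first coordinate of its solution satisfies

$$
0\le\theta^{(1)}=\frac{N}{\lambda+\hat A_{11}-\hat A_{12}\hat A_{21}/(\lambda+\hat A_{22})}\le\frac n{\lambda+4n^2/(\lambda+n)}\le\frac13 .
$$

The last step uses $(\lambda+n)+4n^2/(\lambda+n)\ge4n$.

For the iteration (4), note that $\|\phi(s_t)\|_2=1$ for all $t$ on our event. Hence $\|\theta_t\|_2\le(1+2\gamma\Phi_{\max})\|\theta_{t-1}\|_2+\gamma$, and so

$$
\|\theta_t\|_2\le n\,\Phi_{\max}^{-2}\,e^{2n/\Phi_{\max}}\le\frac13\qquad(t\le n).
$$

The same bound holds for convex combinations of the iterates.

In both cases the predictions at $+$ and $-$ lie in $[-1/3,1/3]$, where clipping has no effect. These two states have total probability at least $1/2$. The squared error is therefore at least $\frac12\cdot\frac49>\frac15$. ∎

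## 7 Bounds under mixing assumptions

We now replace Assumption 1 by the trajectory model considered in [4].

**Assumption 3.** The data form one trajectory $s_0,r_0,s_1,\dots,s_n$ with $s_0\sim\rho$. There are constants $C_{\rm mix}\ge1$ and $\tau_{\rm mix}$ such that $\sup_s\operatorname{TV}(P^t(s,\cdot),\rho)\le C_{\rm mix}e^{-t/\tau_{\rm mix}}$ for all $t$.

The approach of [4, 28] keeps one transition from each block, which multiplies the statistical error by the block length. We use the same coupling, but retain half of each block as a multi-step transition. For an integer $\ell\ge1$ and $j=0,\dots,\lfloor n/(2\ell)\rfloor-1$, form

$$
\Big(s_{2\ell j},\ \sum_{i=0}^{\ell-1}\beta^ir_{2\ell j+i},\ s_{2\ell j+\ell}\Big). \tag{17}
$$

**Corollary 1.** *Let Assumptions 2 and 3 hold, and let $\tau_{\rm mix}\log(C_{\rm mix}n^2)\le\ell\le n/2$. Run Algorithm 1 on the transitions (17), with discount factor $\beta^\ell$ and $\gamma\ge64$. For every feature map,*

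$$
\mathbb E\|\hat V-V\|^2\le\frac{1+113/\gamma}{1-\beta^{2\ell}}\inf_\theta\|\phi^\top\theta-V\|^2+\frac{2001\,\gamma\,(d+1)V_{\max}^2}n\Big(2\ell+\frac1{1-\beta}\Big).
$$

*Proof.* The $\ell$-step process has value function $V$ and stationary distribution $\rho$. Its rewards are bounded by $(1-\beta^\ell)V_{\max}$, so $V_{\max}$ is unchanged.

Given the earlier transitions in (17), the starting state of the next one is within $C_{\rm mix}e^{-\ell/\tau_{\rm mix}}\le n^{-2}$ of $\rho$ in total variation. The whole sequence is therefore within $1/n$ of an independent sample. The loss is at most $4V_{\max}^2$, so passing to an independent sample changes the risk by at most $4V_{\max}^2/n$.

Now apply Theorem 1 with at least $n/(4\ell)$ transitions. Since $1-\beta^{2\ell}\ge2\ell(1-\beta)\beta^{2\ell}$, we have $2\ell/(1-\beta^{2\ell})\le2\ell+1/(1-\beta)$, which gives the stated bound. ∎

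## 8 Conclusions

For on-policy evaluation from independent transitions, the worst $d$-dimensional features have the same minimax rate as perfectly conditioned ones. A polynomial-time variant of TD attains this rate with a universal step-size, and its approximation factor can be made arbitrarily close to that of the TD fixed point. Regularisation does remove the effect of ill-conditioning when it is placed on the observed states by an optimal design. Adding a multiple of the identity to TD or LSTD does not.

Two questions remain open. The first is whether the running time can be reduced to the $O(nd^2)$ of LSTD. The second is whether a polynomial-time method can remove the empirical term $\|y\|_n^2$ from Theorem 2 when the approximation error is heavy-tailed.
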